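\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cU}{\mathcal{U}}

\title{Monomial Matrix Group Equivariant Layers\\ from a Single Diagonal Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural functional networks (NFNs) take the weights of another network as input, and are usually designed to respect the symmetries of those weights. Tran et al.\ determined all affine layers that are equivariant to both permutations and positive rescalings of hidden neurons. Their proof derives six families of constraints on the coefficients of a general layer and solves them case by case. In this paper, we give a short proof of the same theorem in which no such system appears. We rescale every hidden neuron by a different prime number. An equivariant layer must preserve the eigenspaces of this one symmetry, and permutations force it to act identically on eigenspaces of the same type. These two conditions are exactly the known formula. The proof uses only elementary linear algebra and holds for all depths, widths and feature dimensions. With binary expansions in place of primes, it also gives the classification for the sign symmetries of $\sin$ and $\tanh$ networks.
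\end{abstract}

\section{Introduction}\label{sec:intro}

Trained neural networks are increasingly treated as data, for instance when one wants to predict their accuracy, edit their behavior, or classify the signals they encode. Models built for such tasks are known as neural functional networks (NFNs) \cite{navon,zhou}. Many different weights describe the same function, so NFNs are commonly assembled from layers that are equivariant to the symmetries of the weight space. The basic mathematical problem is to list all such layers.

The hidden neurons of a $\ReLU$ network can be permuted and rescaled by positive numbers without changing the function. Together these operations form a product of monomial matrix groups. The main theorem of Tran et al.\ \cite[Theorem~5.1]{tran} lists the affine layers equivariant to this group, and their Monomial-NFN architecture rests on it. The answer is very sparse. Its proof, however, starts from a layer in which every output entry depends on every input entry, and removes the coefficients by examining the possible relative positions of the two entries.

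\textbf{Contribution.} We obtain the whole sparsity pattern from one group element. Give the hidden neurons distinct primes, and give the input and output neurons the number $1$. Rescaling by these numbers multiplies each weight by the number at its head divided by the number at its tail. This fraction is in lowest terms, so it identifies the hidden endpoints of the weight. A linear map that commutes with the rescaling cannot mix entries with different fractions. From this observation we obtain the following.

\begin{enumerate}
    \item We prove both directions of \cite[Theorem~5.1]{tran}, including the constant term, with no additional hypothesis. The only tool is that an intertwining map preserves eigenspaces.
    \item We prove the companion classification for $\sin$ and $\tanh$ networks by the same argument. This includes networks with one hidden layer, a case not written out in \cite{tran}.
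    \item We read off the exact number of parameters of the $\ReLU$ layer. We also show that its equivariance can be tested on two group elements, and that it extends to all invertible matrices on the hidden layers.
\end{enumerate}

\textbf{Organization.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:weight} defines the weight spaces and the group actions. Section~\ref{sec:layers} states the results and compares the proof with previous ones. The complete proof of the main theorem is Appendix~\ref{app:relu}, which needs only the definitions. The remaining statements are proved in Appendices~\ref{app:sign} and~\ref{app:further}.

\section{Related Work}\label{sec:related}

\textbf{Symmetries of Weight Spaces.} The study of permutation and sign symmetries of network weights goes back to \cite{hecht,chen}. The symmetries induced by a general activation, including the positive scalings of $\ReLU$, are described in \cite{godfrey}. We take these groups as given.

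\textbf{Equivariant Neural Functional Networks.} Permutation equivariant affine layers were classified in \cite{navon,zhou}. Sverdlov, Springer and Dym \cite{sverdlov} simplified that classification using irreducible representations and Schur's lemma; their weight space theorem concerns permutations only. Scaling and sign symmetries were brought into NFNs by parameter sharing in \cite{tran} and by message passing in \cite{kalogeropoulos}. Vo et al.\ \cite{vo} extend the coefficient computation of \cite{tran} to a class of polynomial layers, whose linear part is the layer considered here. These two computations are the only derivations of the theorem that we know.

\textbf{Equivariant Linear Maps.} The ideas behind our argument are classical. It is standard in Lie theory to split a representation into eigenspaces of a diagonal subgroup, to separate them by a generic element, and to move them around by the Weyl group \cite{fulton}. Using primes to make an element generic is folklore. In machine learning, Lim et al.\ \cite[Lemma~1]{lim} show that a linear map equivariant to sign changes of the columns of a matrix acts on each column separately, which is a basic instance of the same principle. Putterman et al.\ \cite{putterman} classify $\GL$-equivariant linear layers on low-rank factors, and Finzi et al.\ \cite{finzi} reduce equivariance under a matrix group to finitely many linear constraints. Our proofs do not invoke any of these results.

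\section{Weight Spaces and Monomial Matrix Group Actions}\label{sec:weight}

In this section, we fix the setting, keeping to the notation of \cite{tran}.

\subsection{Weight Spaces}

Fix a depth $L\ge 2$ and positive integers $n_0,\ldots,n_L$, $w_1,\ldots,w_L$ and $b_1,\ldots,b_L$. The \emph{weight space} is
\[
    \cU=\prod_{i=1}^{L}(\mathbb{R}^{w_i})^{n_i\times n_{i-1}}\times\prod_{i=1}^{L}(\mathbb{R}^{b_i})^{n_i}.
\]
An element $U=(W,b)$ consists of $n_i\times n_{i-1}$ matrices $W^{(i)}$ with entries $W^{(i)}_{jk}\in\mathbb{R}^{w_i}$, and columns $b^{(i)}$ with entries $b^{(i)}_j\in\mathbb{R}^{b_i}$. Vector entries allow for convolution kernels and for the feature channels of an NFN. A \emph{hidden neuron} is a pair $(i,j)$ with $0<i<L$ and $1\le j\le n_i$. For $L=1$ there would be no hidden neurons and no symmetry to impose.

Throughout, $\cU'$ is a second weight space with the same $L$ and $n_i$, and with arbitrary feature dimensions $w_i'$ and $b_i'$.

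\subsection{Monomial Matrix Group Actions}

A real square matrix is \emph{monomial} if it is an invertible diagonal matrix times a permutation matrix.

\begin{definition}[Group actions, see \cite{tran}]
Let $\Gamma$ be the group of tuples $g=(g^{(L)},\ldots,g^{(0)})$ with $g^{(i)}\in\GL(n_i)$, where $g^{(0)}$ and $g^{(L)}$ are identity matrices. It acts linearly on $\cU$ and on $\cU'$ by
\begin{equation}\label{eq:action}
    (gW)^{(i)}=g^{(i)}\,W^{(i)}\,\bigl(g^{(i-1)}\bigr)^{-1},\qquad (gb)^{(i)}=g^{(i)}\,b^{(i)}.
\end{equation}
The subgroup $G^{>0}$ consists of the tuples of monomial matrices whose nonzero entries are positive. The subgroup $G^{\pm1}$ consists of those whose nonzero entries are $\pm1$.
\end{definition}

A map $E\colon\cU\to\cU'$ \emph{commutes with $g$} if $E(gU)=gE(U)$ for all $U$. It is \emph{$G$-equivariant} if it commutes with every $g\in G$. The group $G^{>0}$ is used for $\ReLU$ networks, and $G^{\pm1}$ for $\sin$ and $\tanh$ networks. Each is generated by its elements of the following two kinds.

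\begin{itemize}
    \item A \emph{diagonal element} has $g^{(i)}=\diag(d^{(i)}_1,\ldots,d^{(i)}_{n_i})$, with $d^{(0)}_k=d^{(L)}_j=1$. It multiplies $W^{(i)}_{jk}$ by $d^{(i)}_j/d^{(i-1)}_k$ and multiplies $b^{(i)}_j$ by $d^{(i)}_j$.
    \item A \emph{permutation} has a permutation matrix for every $g^{(i)}$. It relabels the neurons within each hidden layer and moves the entries of $U$ accordingly.
\end{itemize}

\section{Monomial Matrix Group Equivariant Layers}\label{sec:layers}

In this section, we state the classification for $\ReLU$ networks, then its counterpart for $\sin$ and $\tanh$ networks, and finally two by-products of the proof.

\subsection{Equivariant Layers for ReLU Networks}

Consider the affine maps $E\colon\cU\to\cU'$, $(W,b)\mapsto(W',b')$, of the form
\begin{equation}\label{eq:layer}
\begin{aligned}
    W'^{(1)}_{jk}&=\sum_{q=1}^{n_0}\mathfrak{p}^{1}_{kq}W^{(1)}_{jq}+\mathfrak{q}_{k}b^{(1)}_j,
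    &\qquad b'^{(1)}_j&=\sum_{q=1}^{n_0}\mathfrak{r}_{q}W^{(1)}_{jq}+\mathfrak{s}^{1}b^{(1)}_j,\\
    W'^{(i)}_{jk}&=\mathfrak{p}^{i}W^{(i)}_{jk},
    & b'^{(i)}_j&=\mathfrak{s}^{i}b^{(i)}_j,\qquad 1<i<L,\\
    W'^{(L)}_{jk}&=\sum_{p=1}^{n_L}\mathfrak{p}^{L}_{jp}W^{(L)}_{pk},
    & b'^{(L)}_j&=\sum_{p=1}^{n_L}\mathfrak{s}^{L}_{jp}b^{(L)}_p+\mathfrak{t}_j.
\end{aligned}
\end{equation}
The coefficients $\mathfrak{p},\mathfrak{q},\mathfrak{r},\mathfrak{s}$ are arbitrary real matrices of the appropriate sizes, and the vectors $\mathfrak{t}_j\in\mathbb{R}^{b'_L}$ are arbitrary. This is the layer of \cite[Section~5.1]{tran} with the sharing rules of \cite[Appendix~A.1]{tran} built in: no coefficient depends on the index of a neuron within a hidden layer.

\begin{theorem}[{\cite[Theorem~5.1]{tran}}]\label{thm:relu}
An affine map $E\colon\cU\to\cU'$ is $G^{>0}$-equivariant if and only if it has the form of Eq.~\eqref{eq:layer}. The linear equivariant maps are those with $\mathfrak{t}=0$.
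\end{theorem}

The proof is in Appendix~\ref{app:relu}. The following example shows all of its ingredients.

\begin{example}
Let $L=3$, with all widths equal to $2$ and scalar entries, so that $\dim\cU=18$. Rescale the first hidden layer by $2,3$ and the second by $5,7$. This symmetry has eleven distinct eigenvalues:
\[
    \underbrace{2,\ 3}_{\text{rows of }[W^{(1)}\mid b^{(1)}]}\qquad
    \underbrace{\tfrac52,\ \tfrac53,\ \tfrac72,\ \tfrac73}_{\text{entries of }W^{(2)}}\qquad
    \underbrace{5,\ 7}_{\text{entries of }b^{(2)}}\qquad
    \underbrace{\tfrac15,\ \tfrac17}_{\text{columns of }W^{(3)}}\qquad
    \underbrace{1}_{b^{(3)}}
\]
An equivariant linear map acts on each eigenspace separately. Permutations exchange the eigenspaces under a common brace, so there is one matrix per brace. A constant term must be fixed by the rescaling, so it lies in $b^{(3)}$. This gives Eq.~\eqref{eq:layer}, with $9+1+1+4+4$ linear parameters and $2$ constants.
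\end{example}

\textbf{Comparison to previous proofs.} The proof in \cite[Appendix~A]{tran} has four stages. It writes a general affine map using six families of coefficients with up to six indices. It expands $E(gU)$ and $gE(U)$ for a general monomial $g$. It reindexes the sums to extract six families of constraints. Finally, it solves the four families for the linear part in a table of eight index cases, and solves them again in ten cases for $\sin$ and $\tanh$.

That scalings create zeros and permutations create sharing is already visible in \cite{tran}. What we remove is the computation. We never expand $E$ in coordinates or compare an input entry with an output entry. All the zeros, including those of the constant term, come from the uniqueness of reduced fractions. All the sharing rules then come from one identity. One could instead adapt the method of \cite{sverdlov} to $G^{>0}$. That would require a decomposition into irreducible representations, together with proofs of irreducibility, of the isomorphism relations, and of the fact that the real endomorphisms are scalars. None of these steps is needed here.

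\textbf{Number of parameters.} Different coefficients in Eq.~\eqref{eq:layer} give different maps, so the space of $G^{>0}$-equivariant affine maps has dimension
\[
    (n_0w_1+b_1)(n_0w_1'+b_1')+\sum_{i=2}^{L-1}(w_iw_i'+b_ib_i')+n_L^2(w_Lw_L'+b_Lb_L')+n_Lb_L'.
\]
For bounded feature dimensions this has order $L+n_0^2+n_L^2$. It is linear in the depth and independent of the hidden widths, as reported in \cite[Table~1]{tran}. The dependence on $n_0$ and $n_L$, listed there as linear, is quadratic.

\subsection{Equivariant Layers for Sin or Tanh Networks}

A sign is its own inverse, so an entry multiplied by $d$ can now interact with an entry multiplied by $1/d$. This allows us to add to Eq.~\eqref{eq:layer} the terms
\begin{equation}\label{eq:extra}
    \sum_{p=1}^{n_L}\mathfrak{u}_{p}W^{(L)}_{pj}\ \text{ in }\ b'^{(L-1)}_j,
    \qquad
    \mathfrak{v}_{j}b^{(L-1)}_k\ \text{ in }\ W'^{(L)}_{jk},
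\end{equation}
and, when $L=2$, also the terms
\begin{equation}\label{eq:extra2}
    \sum_{p=1}^{n_2}\mathfrak{x}_{kp}W^{(2)}_{pj}\ \text{ in }\ W'^{(1)}_{jk},
    \qquad
    \sum_{q=1}^{n_0}\mathfrak{y}_{jq}W^{(1)}_{kq}\ \text{ in }\ W'^{(2)}_{jk}.
\end{equation}
The new coefficients are again arbitrary matrices of the appropriate sizes.

\begin{theorem}[{For $L\ge3$, \cite[Appendix~A.2]{tran}}]\label{thm:sign}
An affine map $E\colon\cU\to\cU'$ is $G^{\pm1}$-equivariant if and only if it has the form of Eq.~\eqref{eq:layer} with the additional terms of Eq.~\eqref{eq:extra} and, if $L=2$, of Eq.~\eqref{eq:extra2}.
\end{theorem}

The proof is in Appendix~\ref{app:sign}.

\subsection{Fewer and More Symmetries}

The proof of Theorem~\ref{thm:relu} uses very little of the group, and the maps it produces commute with much more than the group. The next statement, proved in Appendix~\ref{app:further}, makes both points precise.

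\begin{proposition}\label{prop:further}
There are $g_1,g_2\in G^{>0}$ such that the following are equivalent for every affine map $E\colon\cU\to\cU'$:
\begin{itemize}
    \item[(i)] $E$ commutes with $g_1$ and $g_2$;
    \item[(ii)] $E$ is $G^{>0}$-equivariant;
    \item[(iii)] $E$ is $\Gamma$-equivariant.
\end{itemize}
\end{proposition}

Thus an affine layer that respects the symmetries of $\ReLU$ networks also respects every change of basis in the hidden layers. This gives one explanation for the limited expressivity of these layers noted in \cite{tran,vo}.

\section{Conclusion}

We have reproved the classification of monomial matrix group equivariant affine layers by diagonalizing a single operator. Its eigenspaces give the sparsity pattern, and the permutations of the eigenspaces give the parameter sharing. The classification itself is due to \cite{tran}; our contribution is the shorter proof and its by-products.

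The method has two limitations. It needs enough diagonal symmetries to tell the hidden neurons apart, so it does not apply to permutations alone. It also concerns only affine layers. For polynomial layers such as those of \cite{vo}, many products of weights share an eigenvalue, and further work is needed to describe how permutations act within each eigenspace.

\newpage
\appendix

\section{Classification of Monomial Matrix Group Equivariant Layers}

\subsection{ReLU activation}\label{app:relu}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Partition the entries of $\cU$, and likewise of $\cU'$, into the following \emph{blocks}. A diagonal element multiplies each block by the scalar shown.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\toprule
Block & Multiplier\\
\midrule
row $j$ of $W^{(1)}$ together with $b^{(1)}_j$ & $d^{(1)}_j$\\
$W^{(i)}_{jk}$, for $1<i<L$ & $d^{(i)}_j/d^{(i-1)}_k$\\
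$b^{(i)}_j$, for $1<i<L$ & $d^{(i)}_j$\\
column $k$ of $W^{(L)}$ & $1/d^{(L-1)}_k$\\
all of $b^{(L)}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Two blocks have the same \emph{type} if they differ only in the indices $j,k$. Write $U_\beta$ for the vector of entries of $U$ in the block $\beta$. Read block by block, Eq.~\eqref{eq:layer} says precisely that
\begin{equation}\label{eq:block}
    E(U)_\beta=A_\beta U_\beta+c_\beta,
    \quad\text{where}\quad
    \begin{cases}
        \text{the matrix $A_\beta$ depends only on the type of $\beta$,}\\
        \text{$c_\beta=0$ unless $\beta$ is the block $b^{(L)}$.}
    \end{cases}
\end{equation}

\textbf{Sufficiency.} A diagonal element multiplies each block by a scalar, and a permutation shuffles the blocks within each type. Both fix $b^{(L)}$. So both commute with any map of the form \eqref{eq:block}, and they generate the group.

\textbf{Necessity.} Let $E(U)=AU+c$ be equivariant, with $A$ linear. For every group element $g$, setting $U=0$ gives $gc=c$, and hence $Ag=gA$.

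Let $h$ be a diagonal element whose entries $d^{(i)}_j$, over all hidden neurons $(i,j)$, are distinct primes. Each multiplier in the table is then a fraction in lowest terms, and its numerator and denominator determine the block. So the blocks are the eigenspaces of $h$, with the same eigenvalues in $\cU$ and $\cU'$. If $hU=\lambda U$, then $hAU=AhU=\lambda AU$. Therefore $A$ maps each block $\beta$ of $\cU$ into the block $\beta$ of $\cU'$, by some matrix $A_\beta$. Since $hc=c$, the constant $c$ lies in the block $b^{(L)}$.

Now let $\beta$ and $\gamma$ have the same type. The hidden layers can be permuted independently, so some permutation $P$ satisfies $(PU)_\gamma=U_\beta$ on both spaces. Then, for all $U$,
\begin{equation}\label{eq:share}
    A_\gamma U_\beta=(APU)_\gamma=(PAU)_\gamma=A_\beta U_\beta .
\end{equation}
Thus $A_\gamma=A_\beta$, which proves Eq.~\eqref{eq:block}.
\end{proof}

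\subsection{Sin or Tanh activation}\label{app:sign}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
For each $k$, merge column $k$ of $W^{(L)}$ with the block containing $b^{(L-1)}_k$, and let the merged blocks form one type. Keep all other blocks. The terms in Eqs.~\eqref{eq:extra} and~\eqref{eq:extra2} are the general linear maps between the two halves of a merged block. So the form claimed in the theorem is again Eq.~\eqref{eq:block}, for the new blocks.

Since $1/d=d$ for $d=\pm1$, a diagonal element of $G^{\pm1}$ still multiplies each block by a scalar. Permutations still shuffle the blocks within each type, and $b^{(L)}$ is still fixed. Sufficiency follows as before.

For necessity, let $E(U)=AU+c$ be equivariant. Number the hidden neurons $v=1,\ldots,N$, and let $S(\beta)$ be the set of those that occur in the multiplier of $\beta$. After the merging, different blocks have different sets: the empty set belongs to $b^{(L)}$, a single neuron to the block containing its bias, and a pair to the weight joining the two neurons. Let $F_v\in G^{\pm1}$ change the sign of neuron $v$ only. It multiplies $\beta$ by $-1$ if $v\in S(\beta)$ and fixes it otherwise. Hence, on both spaces, the operator
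\[
    H=\sum_{v=1}^N2^{v-1}(\operatorname{id}-F_v)
    \quad\text{multiplies the block $\beta$ by}\quad
    \sum_{v\in S(\beta)}2^v .
\]
Binary expansions are unique, so the blocks are the eigenspaces of $H$, and $b^{(L)}$ is its kernel. From $AF_v=F_vA$ and $F_vc=c$ we get $AH=HA$ and $Hc=0$. Thus $A$ acts block by block and $c$ lies in $b^{(L)}$. Finally, Eq.~\eqref{eq:share} applies unchanged and shows that $A_\beta$ depends only on the type of $\beta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:further}}\label{app:further}

\begin{proof}
We use the blocks and the element $h$ of Appendix~\ref{app:relu}. Let $g_1$ agree with $h$ on the odd hidden layers and shift the neurons of each even hidden layer cyclically by one place. Define $g_2$ in the same way with odd and even exchanged. Clearly (iii) implies (i).

\textbf{(i) implies (ii).} With $M=n_1\cdots n_{L-1}$, the map $E$ commutes with $g_1^Mg_2^M=h^M$. The eigenvalues of $h$ are positive, so $h^M$ has the same eigenspaces and the same fixed vectors as $h$. As in Appendix~\ref{app:relu}, the linear part of $E$ acts block by block, and its constant lies in $b^{(L)}$. Hence $E$ commutes with every diagonal element, and therefore with the permutation parts of $g_1$ and $g_2$. Consecutive layers have opposite parity, so these two shifts generate a group that is transitive on each type. Eq.~\eqref{eq:share} now gives Eq.~\eqref{eq:block}, so $E$ is $G^{>0}$-equivariant.

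\textbf{(ii) implies (iii).} Let $g\in\Gamma$. By Eq.~\eqref{eq:action}, we have $(gU)_\beta=\sum_\gamma m_{\beta\gamma}U_\gamma$, where $\gamma$ runs over the blocks of the same type as $\beta$. If $\beta$ has indices $j,k$ and $\gamma$ has indices $j',k'$, then for the five rows of the table the real number $m_{\beta\gamma}$ equals
\[
    g^{(1)}_{jj'},\qquad
    g^{(i)}_{jj'}\bigl((g^{(i-1)})^{-1}\bigr)_{k'k},\qquad
    g^{(i)}_{jj'},\qquad
    \bigl((g^{(L-1)})^{-1}\bigr)_{k'k},\qquad
    1 .
\]
These numbers are the same for $\cU$ and $\cU'$. By Theorem~\ref{thm:relu}, the map $E$ has the form \eqref{eq:block}, and $g$ fixes its constant term. Therefore
\[
    E(gU)_\beta=A_\beta\sum_\gamma m_{\beta\gamma}U_\gamma+c_\beta
    =\sum_\gamma m_{\beta\gamma}A_\gamma U_\gamma+c_\beta=(gE(U))_\beta .\qedhere
\]
\end{proof}

\end{document}
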